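# Round Bounds for One-Sided Broadcast Algorithms in the Random Cluster Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random cluster graph with $n$ vertices, $m$ random clusters of expected size $k=n/m$, and edge probabilities $r<p$ in $[\frac14,\frac34]$. Put $\Delta=p-r$ and $\lambda=k^2\Delta^2/n$. We study algorithms in which vertices broadcast polylogarithmic messages in rounds, and each pair of vertices is inspected by at most one of its endpoints. For constant $t\ge2$ and $\mathrm{polylog}\,n\le\lambda\le\Delta^{-2}/\mathrm{polylog}\,n$, we show that the number of clusters recoverable in $t$ rounds is $\min(m,\Delta^2\lambda^{t-1})$, up to polylogarithmic factors. Here $m$ may be polynomial in $n$. In particular, the trade-off between cluster size and number of amplification steps obtained by Shamir and Tsur is essentially optimal for such algorithms.

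## 1 Introduction

In a *random cluster graph*, the vertex set $V$ is divided into clusters $V_1,\dots,V_m$. Edges appear independently, with probability $p$ inside a cluster and $r<p$ across clusters. Throughout, $m\ge2$, and each vertex $v$ picks its cluster $\sigma_v$ uniformly and independently. We write
$$n=|V|,\qquad k=n/m,\qquad \Delta=p-r,\qquad \lambda=k^2\Delta^2/n .$$

Shamir and Tsur [13] find a cluster by *imbalance amplification*. Vertices compute their degrees into some sets, the results define new sets, and the process repeats. For almost equal clusters, $O(\log n)$ steps suffice when $k=\Omega(\Delta^{-1}\sqrt n\log n)$. Their procedure for general clusters makes only about $1/\epsilon$ steps, and needs $k$ larger by a factor of about $\Delta^{-\epsilon}$. This factor does not depend on $m$. We ask whether it is forced by the small number of steps, and how many clusters a given number of steps can produce.

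We allow much more than degree computations. A *protocol* runs for $t$ rounds. In each round all vertices simultaneously broadcast $b$ bits each. A vertex knows $n,m,p,r$, the earlier messages, and public and private coins. It may inspect any pairs that contain it, and its computing power is unlimited. The output is a family of disjoint vertex sets, determined by the messages and the public coins.

The protocol is *one-sided* if no pair is ever inspected by both of its endpoints. The extraction of one cluster in [13] is such a protocol with $b=O(\log n)$, because it examines every pair at most once.

Call a set *pure* if it has at least $k/2$ vertices and at least two thirds of them lie in one cluster. Our main result bounds the number of pure sets that a protocol can find.

**Theorem 1.1.** *Let $n$ be larger than an absolute constant, let $p,r\in[\frac14,\frac34]$, and put $B=t(b+\log n)$. If $1\le\lambda\le\Delta^{-2}B^{-7}$, then for every one-sided protocol with $t$ rounds and $b$-bit messages, the expected number of pure sets in the output is at most*
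$$\Delta^2\lambda^{t-1}B^{4t}.$$

This bound is nearly attained by amplifying many clusters together.

**Theorem 1.2.** *There is a constant $C$ with the following property. Let $t\ge2$ and $1\le g\le m$. Suppose that $\lambda\ge C(t\log n)^3$ and*
$$\Delta^2\Big(\frac{\lambda}{Ct\log n}\Big)^{t-1}\ge Cg\log^2n .$$
*Then a one-sided protocol with $t$ rounds and $O(t\log^3n)$-bit messages outputs at least $g$ clusters exactly, with probability $1-O(1/n)$.*

For polynomial parameters, the two theorems give the exact number of rounds.

**Corollary 1.3.** *Let $p,r\in[\frac14,\frac34]$, $1\le g\le m$, and $n^{c}\le\lambda\le\Delta^{-2}n^{-c}$ for a constant $c>0$. Suppose that $\log(g/\Delta^2)/\log\lambda$ tends to a non-integer $\alpha$. For large $n$, the least number of rounds in which a one-sided protocol with polylogarithmic messages outputs $g$ clusters exactly, with probability at least $\frac12$, is $\lceil\alpha\rceil+1$.*

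For example, if $\Delta=n^{-0.05}$ and $k=n^{0.57}$, then one cluster takes exactly 4 rounds and all $n^{0.43}$ clusters take exactly 15. No effort was made to minimize the powers of $B$ and $\log n$.

### 1.1 Previous Results

Imbalance amplification goes back to Condon and Karp [4], for constant $m$. Table 1 compares the procedures of [13] with our bounds. For polynomially small $\Delta$ and $p,r\in[\frac14,\frac34]$, Theorem 1.1 has two consequences for one-sided protocols with polylogarithmic messages.

- Fix $0<\epsilon<1$. At the smallest $k$ allowed by [13, Theorem 1.2], finding any one cluster takes at least $\lceil1/\epsilon\rceil+1$ rounds. The procedure there uses $\lceil1/\epsilon\rceil+O(1)$. Our bound holds although the clusters have almost equal sizes.
- At the smallest $k$ allowed by [13, Theorem 1.1], finding any one cluster takes $\Omega(\log n/\log\log n)$ rounds. The procedure there uses $O(\log n)$.

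| Paper | Task | Condition on $k$ | Rounds |
|---|---|---|---|
| [13], Find | one cluster | $k\ge\sqrt n\,\Delta^{-1}$ suffices | $O(\log n)$ |
| [13], Find$_2$ | one cluster | $k\ge\sqrt n\,\Delta^{-1-\epsilon}$ suffices | $\lceil1/\epsilon\rceil+O(1)$ |
| [13], Solve | all clusters | as above | $m$ times the above |
| This paper | one cluster | $k\ge\sqrt n\,\Delta^{-1-1/(t-1)}$ is necessary\* and sufficient | $t$ |
| This paper | all clusters | $k\ge(\sqrt n/\Delta)^{1+1/(2t-1)}$ is necessary\* and sufficient | $t$ |

Table 1: Polylogarithmic factors in $k$ are omitted, and $t\ge2$ is constant. The mark \* refers to one-sided protocols with polylogarithmic messages, in the range of Theorem 1.1.

The closest lower bound in this model is due to Chen and Grossman [3]. They show that detecting a planted clique of size $n^{1/4-\epsilon}$ in a random directed graph takes polynomially many broadcast rounds. As they do, we use the independence of the vertices' inputs once the planted structure is fixed. Related communication and memory bounds appear in [12, 5]. These results concern planted sets below the spectral threshold, whereas we work above it.

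The closest results on the speed of amplification are those of Simchowitz, El Alaoui and Recht [14] and of Kacham and Woodruff [7]. They prove adaptivity lower bounds for low-rank matrices in Gaussian noise, under matrix-vector queries and linear measurements respectively. Our messages are arbitrary functions, and our planted vectors are sparse. When both endpoints may inspect a pair, Assadi, Kol and Zhang [1] prove an $\Omega(\log\log n)$ round bound for maximal independent set.

On the algorithmic side, see [8] for clustering in the massively parallel model. The protocol of Theorem 1.2 combines the fresh vertex blocks of [13] with power iteration from random signs, in the spirit of [2, 10]. The lower bound for growing $m$ is the main contribution.

### 1.2 Outline of our approach

We show that one round multiplies the information about the clusters by roughly $\lambda$ at most. The first round gives about $\lambda m$ bits, and a pure set requires $\Omega(k)$ bits. Since $\lambda m/k=\Delta^2$, this gives Theorem 1.1.

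The difficulty is specific to large $m$. A bit that is spread thinly over many vertices yields about $\lambda$ new bits in the next round. A bit spent on identifying particular members of a cluster yields about $\lambda m$. The larger rate also appears if one reduces to two clusters by revealing all the others. In the example above, that rate would give a lower bound of 2 rounds instead of 15.

We must therefore prove that the protocol's knowledge stays thinly spread. There are three steps.

**Heavy vertices.** Before each round, we measure how strongly the coming messages depend on the pairs containing each vertex $w$. If the dependence is strong, $w$ is called heavy, and the analysis reveals its cluster.

**Light vertices.** Moving any other vertex between two clusters that have not yet been found changes the likelihood by a constant factor only. Its posterior probability of lying in such a cluster is thus $O(1/m)$. This keeps the knowledge thin, and it also spreads the next round's heavy vertices evenly among these clusters.

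**Disjointness.** About $\lambda$ members of every cluster are revealed, which could seemingly restore the rate $\lambda m$. It does not, because the revealed sets are disjoint and a short message cannot make use of them all.

Our lower bound does not cover protocols that inspect a pair from both sides. It also does not cover $\lambda>\Delta^{-2}B^{-7}$, and so says nothing for constant $\Delta$. Slightly above $\lambda=\Delta^{-2}$, two rounds already find one cluster, but we do not determine the number of rounds needed there for all clusters.

Section 2 gives notation and tools. Section 3 reduces Theorem 1.1 to an information bound. Section 4 studies a single vertex, and Section 5 proves the information bound. Section 6 proves Theorem 1.2. A list of symbols follows the references.

## 2 Preliminaries

Logarithms are natural, and the constants in $O(\cdot)$ are absolute. Let $\rho=1/m$, and let $x_i$ be the indicator vector of $V_i$. We often use the identities $k\Delta^2=\lambda m$ and $n\rho^2\Delta^2=\lambda$. Relative entropy is denoted by $\mathrm{KL}$ and mutual information by $I$.

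A function on $\{\pm1\}^V$ is identified with its multilinear extension $\phi(y)=\sum_T\hat\phi(T)\prod_{w\in T}y_w$. Thus $\phi(\theta)$ is the mean of $\phi$ over independent signs with mean vector $\theta$. Define
$$N_\gamma(\phi)^2=\sum_T\gamma^{|T|}\hat\phi(T)^2 .$$
By the Cauchy–Schwarz inequality, every vector $u$ satisfies
$$|\phi(u)|\le N_\gamma(\phi)\,e^{\|u\|^2/(2\gamma)},\tag{1}$$
where $\|u\|$ is the Euclidean norm.

**Theorem 2.1** (Hypercontractivity; see [11, Chapter 9]). *Let $\varepsilon$ be uniform on $\{\pm1\}^V$. For $0\le\gamma\le1$ we have $N_\gamma(\phi)\le\|\phi(\varepsilon)\|_{1+\gamma}$. For $d\ge2$ and real $a$ we have $\|\phi(a\varepsilon)\|_d\le N_{da^2}(\phi)$.*

**Lemma 2.2.** *Let $X_1,X_2,\dots$ be a finite adapted sequence with conditional means $\mu_1,\mu_2,\dots$, and let $y,z>0$.*

1. *If $0\le X_j\le c$, then $\sum X_j\le2\sum\mu_j+cy$ with probability at least $1-e^{-y}$.*
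2. *If $\mu_j=0$ and $|zX_j|\le\frac12$, then $|\sum X_j|\le z\sum X_j^2+y/z$ with probability at least $1-2e^{-y}$.*

**Proof.** We have $e^x\le1+2x$ on $[0,1]$, and $e^{x-x^2}\le1+x$ on $[-\frac12,\frac12]$. Hence $\exp(\sum(X_j-2\mu_j)/c)$ and $\exp(\pm z\sum X_j-z^2\sum X_j^2)$ have mean at most 1, in the respective cases. Apply Markov's inequality. ■

## 3 The basic reduction

Let $L=t(b+5\log n)$. We first work with protocols and inputs that meet the following requirements.

**(R1)** Each vertex $v$ holds a row $(Y_{vw})_{w\ne v}$ of signs. Given $\sigma$, all these signs are independent, including $Y_{vw}$ and $Y_{wv}$.

**(R2)** The row of $v$ has mean $\theta_{\sigma_v}$, where $\theta_i=\Delta(x_i-\rho\mathbf 1)$.

**(R3)** There are no public coins, and each message is replaced by a uniformly random one with probability $n^{-5}$.

**(R4)** $1\le\lambda\le\Delta^{-2}L^{-6}$, and $n$ is sufficiently large.

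Requirement (R4) implies $\Delta\le L^{-3}$ and $k\ge L^6$.

Let $\Pi_s$ be the transcript of the first $s$ rounds, and put $I_s=I(\sigma;\Pi_s)$. Let $f_v^\pi(y)$ be the probability that $v$ sends its messages in $\pi$, when it holds the row $y$ and hears the other messages in $\pi$. We regard $f_v^\pi$ as a function on $\{\pm1\}^V$ that ignores coordinate $v$. By (R1) and (R2),
$$P[\Pi_s=\pi\mid\sigma]=\prod_vf_v^\pi(\theta_{\sigma_v}).\tag{2}$$

Define $f_v^{\pi,M}$ in the same way, requiring also that the next message of $v$ is $M$. Then $\sum_Mf_v^{\pi,M}=f_v^\pi$. By (R3), all these functions take values in $[e^{-L},1]$.

Given $\sigma$ and $\Pi_s=\pi$, the next messages are independent, and $v$ sends $M$ with probability $f_v^{\pi,M}(\theta_{\sigma_v})/f_v^\pi(\theta_{\sigma_v})$. We will compare this law with
$$q_v^\pi(M)=f_v^{\pi,M}(0)/f_v^\pi(0)\ge e^{-L}.$$

**Lemma 3.1.** *Under (R1)–(R4), the expected number of pure sets in the output is at most $72(I_t+1)/k$.*

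**Proof.** Let $G$ be the number of pure sets. Let $G'$ be the number of output sets that are pure with respect to an independent copy of $\sigma$.

At most $2m$ output sets have size at least $k/2$. They are disjoint, so given the output they contribute to $G'$ independently. By Hoeffding's inequality, each contributes with probability at most $me^{-k/36}$. Thus $\log E[e^{kG'/72}]\le2m^2e^{-k/72}\le1$. The variational formula for relative entropy now gives $kE[G]/72\le I_t+1$. ■

### 3.1 Handling undirected graphs and general edge probabilities

**Lemma 3.2.** *If (R1)–(R4) imply $I_t\le m(\lambda L^3)^t$, then Theorem 1.1 holds.*

**Proof.** Give the two endpoints of each pair independent copies of its edge indicator. In a one-sided protocol, the first inspection of a pair returns a fresh coin, and only the same endpoint can inspect that pair again. The law of $\sigma$ and the execution is therefore unchanged, and we have (R1).

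Next, start from rows satisfying (R2) with $4\Delta$ in place of $\Delta$, and read $+1$ as an edge. Let $\bar p=r+\rho\Delta\in[\frac14,\frac34]$. Each vertex keeps each entry with probability $\frac12$. Otherwise it replaces the entry by a coin that shows an edge with probability $2\bar p-\frac12$. The resulting edge probability is $\bar p+\Delta(1[\sigma_v=\sigma_w]-\rho)$, which equals $p$ or $r$ as required. So the protocol can be run on these rows, for which the parameter $\lambda$ becomes $16\lambda$.

Since $L\le5B$ and $B\ge\log n$, requirement (R4) holds for the new parameters. Fix the best public coins and add the replacements of (R3). This lowers $E[G]$ by at most $2mtn^{-4}$. By Lemma 3.1 and $m/k=\Delta^2/\lambda$, the original protocol satisfies
$$E[G]\le144\,\frac{\Delta^2}{\lambda}\,(2000\lambda B^3)^t+2mtn^{-4}\le\Delta^2\lambda^{t-1}B^{4t}.\qquad■$$

## 4 The messages of one vertex

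In this section we assume (R4) and fix $f:\{\pm1\}^V\to[e^{-L},1]$. Hypercontractivity is a familiar tool for bounding the effect of a short message; see, for example, [6]. Define
$$\bar f=f/f(0),\qquad\gamma=10^{-5}/L,\qquad\omega_w(f)=N_\gamma(\partial_w\bar f)^2 .$$
We call $\omega_w(f)$ the *weight* of $w$ in $f$.

**Lemma 4.1.** *We have $N_\gamma(\bar f-1)\le\frac1{100}$, $\ \omega_w(f)\le e^2$ for every $w$, and $\sum_w\omega_w(f)\le e^2L$.*

**Proof.** The function $\bar f$ has mean 1 and is at most $e^L$, so $\|\bar f\|_{1+1/L}\le e$. By the triangle inequality, the same bound holds for $\partial_w\bar f$. Theorem 2.1 gives $N_{1/L}(\bar f)\le e$ and $N_{1/L}(\partial_w\bar f)\le e$. This proves the second claim, and the first follows from $N_\gamma(\bar f-1)^2\le10^{-5}e^2$.

For the third, the squared coefficient of a set $T$ in $\bar f$ appears in $\sum_w\omega_w(f)$ with the factor $|T|\gamma^{|T|-1}\le L\cdot L^{-|T|}$. ■

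A vector $\zeta$ is *typical* for $f$ if
$$|\bar f(\Delta\zeta+u)-1|\le\tfrac1{20}\quad\text{and}\quad|\partial_w\bar f(\Delta\zeta+u)|\le5\sqrt{\omega_w(f)}\tag{3}$$
for all $w$ and all $u$ with $\|u\|^2\le\gamma/2$. Since (3) holds for all such $u$ at once, we may later choose $u$ depending on $\zeta$.

**Lemma 4.2.** *If the coordinates of $\zeta\in[-1,1]^V$ form a martingale difference sequence, then $\zeta$ is typical for $f$ with probability at least $1-(n+1)e^{-3L}$.*

**Proof.** Given $\zeta$, draw independent signs $\varepsilon_w$ with means $\zeta_w$. Every nonempty product of distinct $\varepsilon_w$ has mean zero, so $\varepsilon$ is uniform. Every multilinear $\psi$ satisfies $\psi(\Delta\zeta)=E[\psi(\Delta\varepsilon)\mid\zeta]$.

Take $d=3L$, so that $d\Delta^2\le\gamma/2$. Jensen's inequality and Theorem 2.1 give $\|\psi(\Delta\zeta)\|_d\le N_{\gamma/2}(\psi)$.

Let $\phi$ be $\bar f-1$ or one of the $\partial_w\bar f$, and set
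$$Z=N_{\gamma/2}\big(\phi(\Delta\zeta+\cdot)\big)^2=\sum_T(\gamma/2)^{|T|}\big(\partial_T\phi(\Delta\zeta)\big)^2 .$$
By the triangle inequality and the binomial theorem,
$$\|Z\|_{d/2}\le\sum_T(\gamma/2)^{|T|}N_{\gamma/2}(\partial_T\phi)^2=N_\gamma(\phi)^2 .$$
Hence $Z\le e^2N_\gamma(\phi)^2$, except with probability at most $e^{-d}$. In that case (1) gives $|\phi(\Delta\zeta+u)|\le e^{3/2}N_\gamma(\phi)\le5N_\gamma(\phi)$ for all allowed $u$. A union bound over $\phi$ and Lemma 4.1 complete the proof. ■

The next lemma is the disjointness step. Its bound does not grow with the number of sets.

**Lemma 4.3.** *Let $U_1,U_2,\dots$ be at most $m$ disjoint subsets of $H\subseteq V$, each of size at most $S$, where $S\le\gamma/\Delta^2$. For $z$ supported on $V-H$, put $\phi_i(z)=\bar f(\Delta1_{U_i}+\Delta z)-1$. Then*
$$\sum_iN_{32\rho}(\phi_i)^2=O(\Delta^2L(S+1)).$$

**Proof.** Write $\phi=\bar f-1$. For $T\subseteq V-H$ we have
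$$\hat\phi_i(T)=\Delta^{|T|}\sum_{R\subseteq U_i}\Delta^{|R|}\hat\phi(T\cup R).$$
Since $\hat\phi(\emptyset)=0$, the Cauchy–Schwarz inequality gives
$$\hat\phi_i(\emptyset)^2\le\big((1+\Delta^2/\gamma)^S-1\big)\sum_{\emptyset\ne R\subseteq U_i}\gamma^{|R|}\hat\phi(R)^2 .$$
A nonempty $R$ lies in at most one $U_i$, and $N_\gamma(\phi)\le1$. These terms therefore sum over $i$ to at most $2S\Delta^2/\gamma$.

For $T\ne\emptyset$, the same inequality gives $\hat\phi_i(T)^2\le e\Delta^{2|T|}\sum_{R\subseteq U_i}\gamma^{|R|}\hat\phi(T\cup R)^2$. As $32\rho\Delta^2\le\gamma$, we get
$$\sum_{T\ne\emptyset}(32\rho)^{|T|}\hat\phi_i(T)^2\le32e\rho\Delta^2/\gamma .$$
Summing over at most $1/\rho$ indices finishes the proof. ■

## 5 The lower bound

We assume (R1)–(R4) throughout this section. *Time $s$*, for $0\le s<t$, is the moment after round $s$.

The expected weight of $w$ for vertex $v$ in round $s+1$ is
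$$\bar\omega^{s+1}_{vw}=\sum_Mq_v^{\Pi_s}(M)\,\omega_w(f_v^{\Pi_s,M}).$$
We call $w$ *heavy in round $s+1$* if $\sum_v\bar\omega^{s+1}_{vw}>m/(\Delta^2L^2)$. This is determined by $\Pi_s$. By Lemma 4.1, at most $e^2\lambda mL^3$ vertices are heavy in any one round. Let $H_s$ be the set of vertices that are heavy in at least one of the rounds $1,\dots,s$.

At time $s$ we expose $\Pi_s$, then the labels of $H_s$, and then the other labels in increasing order of the vertices. This comparison with a product measure, one coordinate at a time, follows Marton [9]. For $w\notin H_s$, let $\mathcal F_w$ be everything exposed before $\sigma_w$, and let $\mu_{w,i}=P[\sigma_w=i\mid\mathcal F_w]$.

Call $w$ *ordinary for $i$* if $w\notin H_s$ and $\mu_{w,i}\le32\rho$. Define vectors $\zeta_i$ and $a_i$ by
$$(\zeta_{i,w},\,a_{i,w})=\begin{cases}(x_{i,w}-\mu_{w,i},\ \mu_{w,i}-\rho)&\text{if $w$ is ordinary for $i$,}\\(0,\ -\rho)&\text{otherwise.}\end{cases}$$
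Given $\Pi_s$ and the labels of $H_s$, the coordinates of $\zeta_i$ are martingale differences with conditional variances at most $32\rho$. All these objects depend on $s$.

Let $S_s=500s\lambda L^3$. Since $L\ge5t\log n$, requirement (R4) gives
$$S_s\le\lambda L^4\le\Delta^{-2}L^{-2}.\tag{4}$$
We say that $V_i$ is *hidden at time $s$* if the following conditions hold at time $s$ and at all earlier times.

- **(H1)** $|V_i\cap H_s|\le S_s$.
- **(H2)** Every vertex of $V_i-H_s$ is ordinary for $i$.
- **(H3)** $\Delta^2\|a_i\|^2\le\gamma/8$.
- **(H4)** $\zeta_i$ is typical for $f_v^{\Pi_s,M}$, for all $v\in V$ and all $M$.

For a hidden cluster, (H2) gives
$$\theta_i=\Delta\zeta_i+\Delta1_{V_i\cap H_s}+\Delta a_i.\tag{5}$$
By (H1), (H3), (H4) and (4), the bounds in (3) hold for every $f_v^{\Pi_s,M}$ at the point $\theta_i$. They also hold on the whole segment from $\theta_i$ to $\theta_i-\Delta a_i$.

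Let $\delta_s$ be the expected fraction of clusters that are not hidden at time $s$. Let $A_s=E\sum_i\|a_i\|^2$, evaluated at time $s$. The next lemma shows that thinly spread information gains a factor $\rho$.

**Lemma 5.1.** $A_s\le64\rho I_s+S_s$.

**Proof.** The vertices of $H_s$ contribute $\rho|H_s|\le S_s$.

The function $\eta(z)=z\log z-z+1$ is at least $(z-1)^2/64$ on $[0,32]$, and at least 1 for $z>32$. So for $w\notin H_s$,
$$\sum_ia_{i,w}^2\le64\rho^2\sum_i\eta(\mu_{w,i}/\rho)=64\rho\,\mathrm{KL}(\mu_{w,\cdot}\,\|\,\text{uniform}).$$
Apply the chain rule separately for each value of $\Pi_s$. It shows that the expected sum of these relative entropies is at most $I_s$. ■

For $v\in V_i$, define
$$\beta^s_{vw}=\partial_wf_v^{\Pi_s}(\theta_i)/f_v^{\Pi_s}(\theta_i).$$
Adding $w\ne v$ to $V_i$, or removing it, multiplies the factor of $v$ in (2) by $1+\Delta\beta^s_{vw}$ or $1-\Delta\beta^s_{vw}$, respectively. We have $\beta^0_{vw}=\beta^s_{ww}=0$. Also $|\beta^s_{vw}|\le2$, because $f_v^{\Pi_s}$ is nonnegative on $[-1,1]^V$.

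The analysis can fail through the following events, where $s$, $i$ and $w$ range over all their values. In events 1 and 2, "ordinary" means ordinary for $i$ at time $s$.

1. More than $500\lambda L^3$ ordinary members of $V_i$ are heavy in round $s+1$.
2. The sum of $\bar\omega^{s+1}_{vw}$ over the ordinary members $v$ of $V_i$ exceeds $64\rho\sum_{v\in V}\bar\omega^{s+1}_{vw}+80\log n$.
3. $V_i$ is hidden at time $s$, and $\sum_{v\in V_i}\omega_w(f_v^{\Pi_{s+1}})>4\sum_{v\in V_i}\bar\omega^{s+1}_{vw}+80\log n$.
4. $\Delta\big|\sum_{v\in V_i}\beta^{s+1}_{vw}\big|>\frac14+160\Delta^2\log n\sum_{j\le s+1}\sum_{v\in V_i}(\beta^j_{vw})^2$.
5. (H4) fails for $V_i$ at time $s$, or $|V_i|>2k$.

**Lemma 5.2.** *With probability at least $1-n^{-6}$, none of events 1–5 occurs.*

**Proof.** There are at most $n^3$ triples $(s,i,w)$. Fix one. We show that each event has probability at most $2n^{-10}$, using Lemma 2.2 with $y=10\log n$.

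For events 1 and 2, the weights are determined by $\Pi_s$, and an ordinary vertex joins $V_i$ with conditional probability at most $32\rho$. Apply part 1 along the exposure of the labels.

For event 3, condition on $\sigma$ and $\Pi_s$, which determine whether $V_i$ is hidden. The terms are then independent and at most $e^2$. By (3), each $v\in V_i$ sends $M$ with probability at most $2q_v^{\Pi_s}(M)$. Apply part 1 again.

For event 4, condition on $\sigma$ and expose the messages one at a time. Since $\sum_M\partial_wf_v^{\pi,M}=\partial_wf_v^\pi$, the increments $\beta^j_{vw}-\beta^{j-1}_{vw}$ are martingale differences. They are bounded by 4, and their squares sum to at most $4\sum_{j,v}(\beta^j_{vw})^2$. Apply part 2 with $z=40\Delta\log n$.

For event 5, apply Lemma 4.2 to the $n2^b$ functions in (H4), and the Chernoff bound to $|V_i|$. ■

We can now show that a vertex which is not heavy remains uncertain, even when all other labels are known. Let
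$$\mu^*_{w,i}=P[\sigma_w=i\mid\Pi_{s+1},(\sigma_v)_{v\ne w}].$$

**Lemma 5.3.** *Suppose that events 1–5 do not occur and that at least half of the clusters, including $V_i$, are hidden at time $s$. Then $\mu^*_{w,i}\le16\rho$ for every $w\in V_i-H_{s+1}$.*

**Proof.** Let $V_l$ be any cluster that is hidden at time $s$, and let $j\le s$. By (3), every $v\in V_l$ satisfies $(\beta^{j+1}_{vw})^2\le28\,\omega_w(f_v^{\Pi_{j+1}})$.

Events 2 and 3 do not occur, and by (H1) and (H2) all but $S_j$ members of $V_l$ are ordinary at time $j$. Hence
$$\sum_{v\in V_l}(\beta^{j+1}_{vw})^2=O\Big(\rho\sum_{v\in V}\bar\omega^{j+1}_{vw}+S_j+\log n\Big)=O(\Delta^{-2}L^{-2}).$$
The last step uses (4) and $w\notin H_{s+1}$.

Since $t\log n\le L$ and event 4 does not occur, $\Delta|\sum_{v\in V_l}\beta^{s+1}_{vw}|\le\frac14+O(1/L)$. We have $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. So for either choice of sign,
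$$\prod_{v\in V_l}(1\pm\Delta\beta^{s+1}_{vw})\ge\tfrac12 .$$

Now move $w$ from $V_i$ to another hidden cluster $V_l$, and compare the two likelihoods (2) of $\Pi_{s+1}$.

- The product of the factors of $V_i-\{w\}$ is multiplied by at least $\frac12$.
- The product of the factors of $V_l$ is multiplied by at least $\frac12$.
- The factor of $w$ is multiplied by $f_w^{\Pi_{s+1}}(\theta_l)/f_w^{\Pi_{s+1}}(\theta_i)$, which is at least $\frac{19}{21}$ by (3).

No other factor changes. Thus at least $m/2$ labels for $w$ have likelihood at least $\frac18$ of that of $i$. The prior is uniform, so the lemma follows. ■

**Lemma 5.4.** *We have $\delta_0\le n^{-6}$. For $s+1<t$,*
$$\delta_{s+1}\le7\delta_s+O(\rho\Delta^2LA_{s+1})+3n^{-6}.$$

**Proof.** At time 0 only (H4) can fail. Suppose that $V_i$ is hidden at time $s$ and that events 1–5 do not occur. Then (H1) and (H4) hold at time $s+1$. By Markov's inequality, the expected fraction of clusters violating (H3) at time $s+1$ is at most $8\rho\Delta^2A_{s+1}/\gamma$.

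It remains to treat (H2) at time $s+1$. Let $E_w$ be the event that $w\notin H_{s+1}$, that $\mu_{w,i}>32\rho$, and that no earlier vertex violates (H2) for $V_i$. This event is determined by $\mathcal F_w$. The failure of (H2) is the disjoint union of the events $E_w\cap\{\sigma_w=i\}$. We have
$$P[E_w,\ \sigma_w=i]\ge32\rho\,P[E_w],\qquad P[E_w,\ \sigma_w=i,\ \mu^*_{w,i}\le16\rho]\le16\rho\,P[E_w].$$
The second bound follows by conditioning on $\Pi_{s+1}$ and all labels except $\sigma_w$.

Summing over $w$, the probability that (H2) fails is at most twice the probability that some $w\in V_i-H_{s+1}$ has $\mu^*_{w,i}>16\rho$. Fewer than half of the clusters are hidden at time $s$ with probability at most $2\delta_s$. By Lemma 5.3, the failure probability of (H2), averaged over $i$, is therefore at most $2(3\delta_s+n^{-6})$. ■

**Lemma 5.5.** *For $s<t$,*
$$I_{s+1}\le I_s+O\big(\lambda mL(A_s+S_s+1)\big)+2nL\delta_s .$$

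**Proof.** Let $D_v$ be the relative entropy between the law of the next message of $v$, given $\sigma$ and $\Pi_s$, and the law $q_v=q_v^{\Pi_s}$. The messages are conditionally independent, so $I_{s+1}-I_s\le\sum_vE[D_v]$.

We always have $D_v\le L$. Clusters of size more than $2k$ therefore contribute at most 1 in expectation. The remaining clusters that are not hidden contribute at most $2nL\delta_s$.

Let $V_i$ be hidden with $|V_i|\le2k$, and let $v\in V_i$. Write $\bar f_M$ for the normalization of $f_v^{\Pi_s,M}$. The law of the next message is proportional to $q_v(M)\bar f_M(\theta_i)$. Bounding relative entropy by $\chi^2$-divergence and using (3), we obtain
$$D_v\le2\sum_Mq_v(M)\big(\bar f_M(\theta_i)-1\big)^2\le1 .$$
So the members of hidden clusters that lie in $H_s$ contribute at most $mS_s$ in total.

Every other $v\in V_i$ is ordinary for $i$. Let $\phi_{i,v,M}$ be the polynomial of Lemma 4.3 for $f_v^{\Pi_s,M}$, with $H=H_s$ and $U_i=V_i\cap H_s$. By (3) and Lemma 4.1, the gradient of $\bar f_M$ has norm at most $5e\sqrt L$ between $\theta_i$ and $\theta_i-\Delta a_i$. Together with (5), this gives
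$$D_v\le O(L\Delta^2\|a_i\|^2)+4\sum_Mq_v(M)\,\phi_{i,v,M}(\zeta_i)^2 .\tag{6}$$
The first terms have expected sum $O(k\Delta^2LA_s)=O(\lambda mLA_s)$.

For the second terms, condition on $\Pi_s$ and the labels of $H_s$. This determines which clusters satisfy (H1), and we sum over all of those. Let $X_{v,i}$ indicate that $v$ is ordinary for $i$ and lies in $V_i$. We claim that every multilinear $\phi$ that ignores coordinate $v$ satisfies
$$E[X_{v,i}\,\phi(\zeta_i)^2]\le32\rho\,N_{32\rho}(\phi)^2 .\tag{7}$$

To see this, integrate the labels in reverse order of exposure. At a coordinate $w\ne v$, use
$$E[(\psi_0+\zeta_{i,w}\psi_1)^2\mid\mathcal F_w]\le\psi_0^2+32\rho\,\psi_1^2,$$
valid for $\mathcal F_w$-measurable $\psi_0,\psi_1$. At coordinate $v$, the remaining sum of squares is $\mathcal F_v$-measurable, and $E[X_{v,i}\mid\mathcal F_v]\le32\rho$. This proves (7).

Apply (7), sum over $i$ by Lemma 4.3, average over $M$, and sum over $v$. The second terms of (6) contribute $O(n\rho\Delta^2L(S_s+1))=O(\lambda mL(S_s+1))$. ■

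**Proof (Theorem 1.1).** Put $J_s=m(\lambda L^3)^s$. We prove by induction that $I_s\le J_s$ for $s\le t$, and that $nL\delta_s\le J_{s+1}/4$ for $s<t$. Both statements hold for $s=0$.

We have $S_s\le500\rho J_s$ and $1\le\rho J_s$. So by Lemma 5.1, the bound $I_s\le J_s$ implies $A_s+S_s+1=O(\rho J_s)$. Lemma 5.5 then gives
$$I_{s+1}\le O(\lambda LJ_s)+J_{s+1}/2\le J_{s+1}.$$
If $s+1<t$, Lemma 5.4 now gives
$$nL\delta_{s+1}\le2J_{s+1}+O(n\rho^2\Delta^2L^2J_{s+1})=O(\lambda L^2J_{s+1})\le J_{s+2}/4 .$$
Both steps use only that $L$ exceeds an absolute constant. Hence $I_t\le m(\lambda L^3)^t$, and Lemma 3.2 completes the proof. ■

## 6 Amplifying many clusters together

We return to the undirected graph. The procedures of [13] start from a single vertex. Ours starts from many vertices with random signs, so that the imbalances of all their clusters grow at the same rate.

When $v$ first inspects $w$, it draws a sign $Y_{vw}$ with mean $1[\{v,w\}\text{ is an edge}]-(r+\rho\Delta)$. Given $\sigma$, these signs are independent, with means $\Delta(1[\sigma_v=\sigma_w]-\rho)$. Below, $D$ is a sufficiently large constant times $\log n$, and $K$ is a sufficiently large constant times $D\log n$.

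> Amplify$(G,g,t)$:
>
> 1. Fix a set $U$ of $\lceil4g\log n\rceil$ *seeds*. Divide $V-U$ evenly into parts $Q_1,Q_2,Q_3$. In each part, fix disjoint blocks $W_1,\dots,W_{t-1}$ of size $l=\lfloor n/(5t)\rfloor$, and put $W_0=U$.
> 2. Run steps 3–5 in parallel for $K$ independent public random vectors $\tau\in\{\pm1\}^U$.
> 3. Set $z_u=\tau_u$ for $u\in U$.
> 4. **For** $s=1,\dots,t-1$: in each part, every $v\in W_s$ broadcasts $z_v=\sum_{w\in W_{s-1}}Y_{vw}z_w$.
> 5. Every $v\in Q_j$ privately computes $z'_v=\sum_wY_{vw}z_w$ over the block $W_{t-1}$ of $Q_{j+1}$, with indices modulo 3. It sets $\hat\tau_v=z'_v/(\Delta(\Delta\rho l)^{t-1})+\rho\sum_{u\in U}\tau_u$.
> 6. In round $t$, every $v\notin U$ broadcasts the list of seeds $u$ for which the average of $\tau_u\hat\tau_v$ over the $K$ runs exceeds $\frac12$. Lists are cut to length $D$.
> 7. For each nonempty list, **output** its seeds together with the vertices that sent it. If these sets overlap, output nothing.

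Inside a part, a pair is inspected only from the later block. Between parts, it is inspected only in the cyclic direction. Seeds inspect nothing. The protocol is thus one-sided. Each $z_v$ is an integer of absolute value at most $n^t$, so messages have $O(t\log^3n)$ bits.

Let $\kappa=6\sqrt{\log n/(\rho l)}$. Consider the following failure events for the labels.

1. The seeds meet fewer than $g$ clusters.
2. $|U\cap V_i|+\rho|U|>D-1$ or $|V_i|\le D$, for some $i$.
3. Some block has a number of vertices of some cluster outside $[(1-\kappa)\rho l,(1+\kappa)\rho l]$.

Under the hypotheses of Theorem 1.2, events 2 and 3 have probability $O(1/n)$ by the Chernoff bound. If $g\le m/2$, event 1 has probability at most $m^g2^{-|U|}$. Otherwise it has probability at most $me^{-\rho|U|}$. Both bounds are at most $1/n$. We now fix labels for which none of these events occurs.

**Lemma 6.1.** *Under the hypotheses of Theorem 1.2, fix $\tau$. With probability $1-O(n^{-9})$, every $v\notin U$ satisfies*
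$$\Big|\hat\tau_v-\sum_{u\in U\cap V_{\sigma_v}}\tau_u\Big|\le\tfrac15 .$$

**Proof.** Work in one part, and treat the sums of step 5 that use its last block as level $t$. For a sum $z_v$ at level $s$, let $y_v=z_v/(\Delta(\Delta\rho l)^{s-1})$. Define the normalized imbalances
$$c_i^0=\sum_{u\in U}(x_{i,u}-\rho)\tau_u,\qquad c_i^s=\frac1{\rho l}\sum_{w\in W_s}(x_{i,w}-\rho)y_w .$$
Then $\sum_ic_i^s=0$ and $|c_i^0|\le D-1$. Given the earlier levels, a value $y_v$ at level $s$ has mean $c^{s-1}_{\sigma_v}$. Put
$$F=\frac{\Delta\rho\sqrt l}{5\sqrt{\log n}},\qquad e_1=\frac{5\sqrt{|U|\log n}}{\Delta},\qquad e_{s+1}=\frac{D+e_s}{F}.$$

Here $F^2=\Theta(\lambda/(t\log n))$. For large $C$, therefore, $F$ is at least a large multiple of $t\log n$, and $e_{s+1}\le e_1F^{-s}+2D/F$. The hypotheses of the theorem give
$$e_t\le\tfrac1{10},\qquad\sum_{s=1}^{t-1}3\Delta\sqrt\rho\,e_{s+1}=O\Big(\frac{t\log n}F\Big)\le\tfrac1{10}.\tag{8}$$

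We show by induction on $s$ that
$$|y_v-c^{s-1}_{\sigma_v}|\le e_s\ \text{ at level }s\le t,\qquad|c_i^s-c_i^{s-1}|\le3\Delta\sqrt\rho\,e_{s+1}\ \text{ for }s<t .$$
By (8), these bounds keep $|c_i^s|\le D$. They also give $|y_w|\le D+e_s$ at level $s$.

Given the bounds at earlier levels, Hoeffding's inequality gives the first bound, with failure probability at most $2n^{-12}$ for each $v$.

For the second bound, event 3 does not occur and $\sum_jc_j^{s-1}=0$. So the conditional mean of $c_i^s$ is within $2\kappa D$ of $c_i^{s-1}$. Also $\sum_{w\in W_s}(x_{i,w}-\rho)^2\le3\rho l$. Hoeffding's inequality then bounds the deviation from this mean by $e_s\sqrt{3/(\rho l)}$, with the same failure probability. The total is at most $2\kappa(D+e_s)\le3\Delta\sqrt\rho\,e_{s+1}$.

At level $t$, the two bounds and (8) give $|y_v-c^0_{\sigma_v}|\le\frac15$, which is the claim. ■

**Proof (Theorem 1.2).** Fix a seed $u$ and a cluster $V_i$, and consider the average of $\tau_u\sum_{u'\in U\cap V_i}\tau_{u'}$ over the $K$ runs. It equals $1[u\in V_i]$ plus $1/K$ times a sum of at most $DK$ independent signs. By Hoeffding's inequality, this error is at most $\frac15$ for all $u$ and $i$, with probability $1-O(1/n)$.

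Together with Lemma 6.1, this shows that every $v\notin U$ lists exactly the seeds in its own cluster. Every cluster contains a vertex outside $U$, so every cluster that meets $U$ is output exactly. There are at least $g$ such clusters. ■

**Proof (Corollary 1.3).** For $t=\lceil\alpha\rceil+1$, the ratio $\Delta^2\lambda^{t-1}/g$ grows polynomially in $n$, so Theorem 1.2 applies. For $t\le\lceil\alpha\rceil$, this ratio is polynomially small, and Theorem 1.1 bounds the expected number of pure sets by $o(g)$. With probability $1-o(1)$, every cluster has at least $k/2$ vertices and is therefore pure. By Markov's inequality, the protocol outputs $g$ clusters with probability $o(1)$. ■

## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $k,\ \Delta,\ \lambda$ | $n/m,\ p-r,\ k^2\Delta^2/n$ | 1 |
| $t,\ b$ | number of rounds, bits per message | 1 |
| $B,\ L$ | $t(b+\log n),\ t(b+5\log n)$ | 1, 3 |
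| $\rho,\ x_i$ | $1/m$, indicator vector of $V_i$ | 2 |
| $N_\gamma$ | weighted Fourier norm | 2 |
| $\theta_i$ | mean row of a vertex of $V_i$ | 3 |
| $\Pi_s,\ I_s$ | transcript of $s$ rounds, $I(\sigma;\Pi_s)$ | 3 |
| $f_v^\pi,\ q_v^\pi$ | likelihood factor of $v$, reference law of its next message | 3 |
| $\gamma,\ \omega_w(f)$ | $10^{-5}/L$, weight of $w$ in $f$ | 4 |
| $H_s,\ S_s$ | heavy vertices, bound on their number in a hidden cluster | 5 |
| $a_i,\ \zeta_i$ | predictable and martingale parts of $x_i-\rho\mathbf 1$ | 5 |
| $A_s$ | expected total squared norm of the $a_i$ | 5 |
| $\delta_s$ | expected fraction of clusters that are not hidden | 5 |
| $\beta^s_{vw}$ | logarithmic derivative of the factor of $v$ in coordinate $w$ | 5 |
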